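# R-linear rates governed by the local condition number for rescaled monotone variational inequalities and pseudo-monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Extragradient methods solve an $L$-Lipschitz, $\delta$-strongly pseudo-monotone variational inequality with $O((L/\delta)\log(1/\varepsilon))$ operator evaluations. We show that in two settings $L/\delta$ can be replaced by a bound $K$ on the ratio of the *local* constants, however much these constants vary. In the first, the feasible set is any closed convex set, and the operator is a positive function times a monotone operator whose local ratio is at most $K$ on the whole Hilbert space. In the second, the operator is pseudo-monotone on the whole space, has local ratio at most $K$, and vanishes at the solution. Given $K$ and a bound on the initial error, $O(K\log(2K)\log(1/\varepsilon))$ evaluations of the direction of the operator suffice. Constrained steps minimize linear functions over the intersection of the feasible set with a ball. For deterministic methods in infinite dimension, the bound is optimal up to the factor $\log(2K)$. This factor is not needed for unconstrained problems of the first kind.

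**Keywords:** Extragradient method; local condition number; pseudo-monotone mapping; scale invariance; R-linear rate

**AMS class:** 65K15; 47H05; 47J25; 68Q25

## 1 Introduction

Consider a real Hilbert space $H$, a nonempty closed convex set $C\subset H$ and a mapping $F:H\to H$. We study the variational inequality

$$\mathrm{VI}(C,F):\qquad\text{find }p\in C\text{ such that }\langle Fp,y-p\rangle\ge0\quad\forall y\in C.$$

If $F$ is $L$-Lipschitz and $\delta$-strongly pseudo-monotone, the gradient projection method [1] and the forward-backward-forward method [2] converge linearly. Thong and Vuong [3] obtained R-linear rates for two inertial extragradient-type algorithms whose stepsizes are computed from observed difference quotients of $F$. Their complexity is of order $(L/\delta)\log(1/\varepsilon)$.

This bound has two weaknesses. It compares the steepest part of $F$ with the flattest part, although these may be far apart. It also changes when $F$ is multiplied by a positive function, which leaves the problem unchanged. Both test problems in [3] are such multiples of well-conditioned linear operators.

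Many later methods adapt to local Lipschitz behavior [4, 5, 6] or allow the Lipschitz constant to grow with $\|Fx\|$ [7, 8]. Rates under uniform pseudo-monotonicity are given in [9]. We know of no result in this line whose rate depends only on the ratio of the two constants *at the same place*.

Suppose that this local ratio is at most $K$. For a monotone operator, integration along segments gives

$$\langle Fx-Fy,x-y\rangle\ge K^{-1}\|Fx-Fy\|\,\|x-y\|.\tag{1.1}$$

Kovalev [10] studied the geometry of such mappings. For equations, (1.1) and the normalized subgradient method of Shor and Goffin [11] give complexity $O(K^2\log(1/\varepsilon))$. Known arguments therefore yield the factor $\min\{L/\delta,K^2\}$. No method can do better than $K^2$ on the basis of (1.1) alone (Remark 3.2).

We prove that the correct dependence on $K$ is linear, up to a logarithm. Assumptions (M) and (P) below are the two settings of the abstract, stated precisely in Section 2.

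| Setting | Evaluations of $F$ | Result |
|---|---|---|
| (M), any $C$ | $O(K\log(2K)\log(1/\varepsilon))$ | Theorem 3.1 |
| (P), which includes $Fp=0$ | $O(K\log(2K)\log(1/\varepsilon))$ | Theorem 3.2(i) |
| (M), $C=H$ | $O(K\log(1/\varepsilon))$ | Theorem 3.2(ii) |
| Classical deterministic lower bound, $K\ge2$ | $\Omega(K\log(1/\varepsilon))$ | Proposition 3.1 |

The upper bounds do not require global constants $L$ and $\delta$ to exist. The main tools are Lemmas 3.1 and 3.4. At distance $R$ from the solution, they show that $F$ can turn sharply within a distance of order $R/\sqrt K$ only if its values already separate the current points from the solution by a wide margin. In either case a step of length about $R/\sqrt K$ makes progress, even if the local Lipschitz constant would suggest a far shorter one.

Section 2 states the assumptions. Section 3 contains the algorithms, their analysis, the lower bound and a version for unknown constants. Section 4 gives examples.

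## 2 Preliminaries

We write $P_C$ for the metric projection, $\mathbb B(x,s)$ for the closed ball, and

$$\nu(x):=Fx/\|Fx\|.$$

The algorithms stop if they meet a zero of $F$, which is then the solution.

**Definition 2.1.** On a set $U\subset H$, the mapping $F$ is

1. *$\delta$-strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\delta\|x-y\|^2$;
2. *pseudo-monotone* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$;
3. *$\delta$-strongly pseudo-monotone* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge\delta\|x-y\|^2$,

in each case for all $x,y\in U$. By contraposition, the implication in item 2 also holds with both inequalities strict.

**Definition 2.2.** Let $K\ge1$. A mapping $A:H\to H$ is *locally $K$-conditioned* if every $z\in H$ has a neighborhood on which $A$ is $\delta_z$-strongly monotone and $K\delta_z$-Lipschitz, for some $\delta_z>0$.

We work under one of two assumptions.

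**(M)** There are a locally $K$-conditioned $A:H\to H$ and a function $\gamma:C\to(0,\infty)$ such that $Fx=\gamma(x)Ax$ on $C$. The problem has a solution $p$.

**(P)** $F$ is pseudo-monotone on $H$, and $Fp=0$ for some $p\in C$. Every $z\ne p$ has a neighborhood on which $\gamma F$ is $\delta_z$-strongly pseudo-monotone and $K\delta_z$-Lipschitz, for some $\delta_z>0$ and some positive function $\gamma$ on that neighborhood.

**Remark 2.1.** Nothing is assumed about the sizes of the neighborhoods, the variation of $\delta_z$, or the regularity of $\gamma$. A $C^1$ mapping is locally $K$-conditioned if

$$\|A'(z)\|<K\inf_{\|v\|=1}\langle A'(z)v,v\rangle\quad\forall z\in H.$$

Locally $K$-conditioned mappings are strictly monotone, as one sees by subdividing segments. Their finite sums are again locally $K$-conditioned. If $F$ is $L$-Lipschitz and $\delta$-strongly pseudo-monotone on $H$ and vanishes at $p\in C$, then (P) holds with $K=L/\delta$.

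Both algorithms use geometrically decreasing step lengths, as in [11]. Given $\theta\in(0,\frac12]$ and $R_0\ge\|x_0-p\|$, put

$$\rho:=\sqrt{1-\theta^2/64},\qquad s_k:=\tfrac12\theta R_0\rho^k.\tag{2.1}$$

**Lemma 2.1.** *Suppose that $\|x_{k+1}-x_k\|\le s_k$ and*

$$s_k\le\theta\|x_k-p\|\ \Longrightarrow\ \|x_{k+1}-p\|^2\le\|x_k-p\|^2-s_k^2/16\tag{2.2}$$

*for all $k$. Then $\|x_k-p\|\le R_0\rho^k$ for all $k$.*

*Proof.* Let $R_k=R_0\rho^k$ and assume $\|x_k-p\|\le R_k$. If $\|x_k-p\|\ge R_k/2$, then (2.2) gives $\|x_{k+1}-p\|\le\rho R_k$. Otherwise $\|x_{k+1}-p\|\le R_k/2+s_k\le\frac34R_k\le\rho R_k$. ∎

## 3 R-linear Convergence Analysis

### 3.1 The iterated extragradient algorithm

The first algorithm repeats the extragradient prediction inside a ball and combines the resulting directions with geometric weights.

**Algorithm 1.**

**Initialization:** Choose $x_0\in C$, $R_0$, $\theta$ and an integer $m\ge1$. Define $s_k$ by (2.1).

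**Step 1.** Put $D_k=C\cap\mathbb B(x_k,s_k)$ and $y_0=x_k$. Compute

$$y_i\in\operatorname*{argmin}_{z\in D_k}\langle\nu(y_{i-1}),z\rangle,\qquad i=1,\dots,m.$$

**Step 2.** Put $g=\sum_{i=0}^m2^i\nu(y_i)$ and compute

$$x_{k+1}\in\operatorname*{argmin}_{z\in D_k}\langle g,z\rangle.$$

Increase $k$ and return to Step 1.

The minimizers exist because $D_k$ is weakly compact. Part (b) of the next lemma takes the place of Lipschitz continuity.

**Lemma 3.1.** *Let $A$ be locally $K$-conditioned, let $p\in H$, and put $B(z)=\langle Az-Ap,z-p\rangle$. Let $R=\|x-p\|>0$. Then:*

*(a) $\|Ax-Ap\|\le KB(x)/R$.*

*(b) If $\|x-y\|\le R/(8\sqrt K)$, then*

$$\|Ax-Ay\|\le\frac{100\sqrt K}{R}\bigl(B(x)+B(y)\bigr).$$

*Proof.* Let $E$ be a finite-dimensional subspace containing $x,y,p,Ax,Ay,Ap$. Replacing $A$ by $P_EA|_E$, we may assume $H=E$. At almost every $z$,

$$\|A'(z)\|\,\|v\|^2\le K\langle A'(z)v,v\rangle\qquad\forall v.\tag{3.1}$$

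Mollification preserves (3.1), and both assertions pass to pointwise limits. We may therefore assume that $A$ is smooth and satisfies (3.1) everywhere. After translations, $p=0$ and $Ap=0$. Integrating (3.1) along $[0,x]$ with $v=x$ proves (a). We prove (b) in three steps.

*Step 1: a rhombus inequality.* Define

$$J(c):=\int_0^1\langle A(uc),c\rangle\,du=\int_0^1(1-u)\langle A'(uc)c,c\rangle\,du\ge0.$$

Let $v=x/2$, $\|w\|\le\|v\|/\sqrt K$ and $c_\pm=v\pm w$. We claim that

$$J(c_+)+J(c_-)\le B(x).\tag{3.2}$$

The argument is d'Alembert's parallelogram rule in the form of an inequality. Put

$$P(s,t)=\langle A(v+sv+tw),v\rangle,\qquad Q(s,t)=\langle A(v+sv+tw),w\rangle.$$

By (3.1), $\partial_tQ\le\|A'\|\|w\|^2\le\partial_sP$. Green's formula on the square $|s|+|t|\le1$ gives $\oint(P\,dt+Q\,ds)\ge0$.

On each side of the square $dt=\pm ds$, so the integrand is $\pm(P\,ds+Q\,dt)=\pm\langle Az,dz\rangle$. Keeping track of orientations, we obtain

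$$\sum_\pm\left(\int_{c_\pm}^{0}\langle Az,dz\rangle+\int_{c_\pm}^{x}\langle Az,dz\rangle\right)\ge0,$$

where the integrals are along segments. The first integral equals $-J(c_\pm)$. By monotonicity, the second is at most $\langle Ax,x-c_\pm\rangle$. Since $c_++c_-=x$, this proves (3.2).

*Step 2: a Lipschitz average.* Put $r=R/(8\sqrt K)$ and

$$\widehat Ac:=\int_0^1(1-u)A(uc)\,du.$$

For $c\in\mathbb B(x/2,r)$ we have $\|c\|\ge R/4$. Hence (3.1) and (3.2) give

$$\|\widehat A'(c)\|\le\int_0^1(1-u)\|A'(uc)\|\,du\le\frac{KJ(c)}{\|c\|^2}\le\frac{B(x)}{4r^2}.\tag{3.3}$$

*Step 3: comparison of $A$ with $\widehat A$.* Let $\|w\|=r/2$, $u\in(0,1]$ and $z=u(x/2+w)$. Then

$$x-z=(1-u/2)x-uw=(2/u-1)z-2w.$$

Monotonicity gives $\langle Ax,x-z\rangle\ge\langle Az,x-z\rangle$ and $\langle Az,z\rangle\ge0$. Therefore

$$u\langle Ax,w\rangle\le2\langle Az,w\rangle+B(x).$$

Multiplying by $6(1-u)$ and integrating over $u$ yields

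$$\langle Ax,w\rangle\le12\langle\widehat A(x/2+w),w\rangle+3B(x).$$

The same inequality holds for the pair $(y,-w)$. The points $x/2+w$ and $y/2-w$ lie in $\mathbb B(x/2,r)$ and are at most $3r/2$ apart. Adding the two inequalities and using (3.3), we get

$$\langle Ax-Ay,w\rangle\le\tfrac94B(x)+3\bigl(B(x)+B(y)\bigr).$$

Taking the supremum over $w$ proves (b), with $84$ in place of $100$. ∎

**Lemma 3.2.** *Assume (M), $\theta\le1/(2000\sqrt K)$ and $2^m\ge\sqrt K$. If $s_k\le\theta\|x_k-p\|$, then Algorithm 1 satisfies*

$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-s_k^2.$$

*Proof.* Write $s=s_k$ and

$$N_i=\|Ay_i\|,\qquad\nu_i=\nu(y_i)=Ay_i/N_i,\qquad B_i=B(y_i),\qquad b_i=B_i/N_i.$$

The $b_i$ are nonnegative, and $b_0>0$ by strict monotonicity. Since $p$ also solves $\mathrm{VI}(C,A)$, we have $\langle\nu_i,y_i-p\rangle\ge b_i$.

Moreover, $\|y_i-y_j\|\le2s$ and $\|y_i-p\|\ge1999\sqrt K\,s$. Lemma 3.1 gives

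$$2s\|Ay_i-Ay_j\|\le\tfrac18(B_i+B_j),\qquad s\|Ay_m-Ap\|\le\tfrac{\sqrt K}{1999}B_m.\tag{3.4}$$

As $\|\nu_i-\nu_j\|\le2\|Ay_i-Ay_j\|/\max\{N_i,N_j\}$, it follows that

$$2s\|\nu_i-\nu_j\|\le\tfrac14(b_i+b_j).\tag{3.5}$$

Fix $z\in D_k$. For $i\ge1$, the choice of $y_i$ gives $\langle\nu_{i-1},z-y_i\rangle\ge0$. Thus

$$\langle\nu_i,z-p\rangle\ge b_i+\langle\nu_i-\nu_{i-1},z-y_i\rangle\ge\tfrac34b_i-\tfrac14b_{i-1}.\tag{3.6}$$

For $i=0$ we claim that

$$\langle\nu_0,z-p\rangle\ge\tfrac78b_0-\tfrac{\sqrt K}{4}b_m.\tag{3.7}$$

Suppose first that $N_m\le2N_0$. From $\langle Ap,z-p\rangle\ge0$ and (3.4),

$$\langle Ay_0,z-p\rangle\ge B_0-s\|Ay_0-Ap\|\ge\tfrac78B_0-\tfrac{\sqrt K}{8}B_m.$$

Division by $N_0$ gives (3.7). If instead $N_m>2N_0$, then $\|Ay_m-Ay_0\|\ge N_m/2$, and (3.4) gives $s\le(b_0+b_m)/8$. In this case (3.7) follows from $\langle\nu_0,z-p\rangle\ge b_0-s$.

Now add (3.7) and the inequalities (3.6), with weights $2^i$. The coefficient of $b_0$ is $3/8$. For $0<i<m$ the coefficient of $b_i$ is $2^i/4$, and that of $b_m$ is $\frac34 2^m-\frac14\sqrt K>0$. Hence

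$$\langle g,z-p\rangle>0\qquad\forall z\in D_k.$$

In particular, for $t\in(0,1]$ the point $x_{k+1}+t(p-x_{k+1})\in C$ has a smaller value of $\langle g,\cdot\rangle$ than $x_{k+1}$. It must therefore lie outside $\mathbb B(x_k,s)$. Letting $t\downarrow0$ gives $\|x_{k+1}-x_k\|=s$ and $\langle x_{k+1}-x_k,p-x_{k+1}\rangle\ge0$. Expanding $\|x_k-p\|^2$ finishes the proof. ∎

**Theorem 3.1.** *Assume (M) and $R_0\ge\|x_0-p\|$. If $\theta\le1/(2000\sqrt K)$ and $2^m\ge\sqrt K$, then Algorithm 1 satisfies*

$$\|x_k-p\|\le R_0\,(1-\theta^2/64)^{k/2}\qquad\forall k\ge0.$$

*With the largest admissible $\theta$ and the smallest admissible $m$, the error is at most $\varepsilon R_0$, for $0<\varepsilon\le\frac12$, after $O(K\log(2K)\log(1/\varepsilon))$ evaluations of $\nu$. The implied constant is absolute.*

*Proof.* Combine Lemmas 2.1 and 3.2. Each iteration uses $m+1$ evaluations. ∎

**Remark 3.1.** (i) If $\sigma>0$ satisfies $\|P_C(x_k-\sigma g)-x_k\|=s_k$, then $P_C(x_k-\sigma g)$ minimizes $\langle g,\cdot\rangle$ over $D_k$. Such a subproblem is thus a projection with a scalar search for the stepsize. We count evaluations of $F$, not projections.

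(ii) The last paragraph of the proof of Lemma 3.2 is the distance argument used for ball-proximal steps in [12].

(iii) The constants are very conservative, and we have not tried to improve them.

### 3.2 The extragradient algorithm with bisection

Under (P) no monotone operator is assumed to be available. The substitute for Lemma 3.1 then controls only the sine of the angle between two values of $F$, so it permits nearly opposite directions. A short bisection handles that case. The constraint plays no role, because $Fp=0$.

**Algorithm 2.**

**Initialization:** Choose $x_0\in H$, $R_0$, $\theta$ and an integer $m\ge0$. Define $s_k$ by (2.1).

**Step 1.** Write $y(t)=x_k-t\nu(x_k)$ and $\psi(t)=\langle\nu(y(t)),\nu(x_k)\rangle$. Set $(t_1,t_2)=(0,s_k)$. If $\psi(s_k)<-\frac12$, repeat the following $m$ times, with $t=(t_1+t_2)/2$:

- if $\psi(t)>\frac12$, set $t_1=t$;
- if $\psi(t)<-\frac12$, set $t_2=t$;
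- otherwise set $(t_1,t_2)=(0,t)$ and go directly to Step 2.

**Step 2.** Put $g=\nu(y(t_1))+\nu(y(t_2))$ and

$$x_{k+1}=x_k-\frac{s_k}{4}\frac{g}{\|g\|},$$

with $x_{k+1}=x_k$ if $g=0$. Increase $k$ and return to Step 1.

Put $\varphi(z):=\langle\nu(z),z-p\rangle$. In local arguments we replace $F$ by the multiple supplied by (P), which does not change $\nu$.

**Lemma 3.3.** *Assume (P). For every $x\ne p$, we have $Fx\ne0$ and $\varphi(x)\ge\|x-p\|/(4K)$.*

*Proof.* Let $p=0$. Pseudo-monotonicity gives $\langle Fz,z\rangle\ge0$ for all $z$. If equality held at some $z\ne0$, local strong pseudo-monotonicity would give $\langle F((1-t)z),z\rangle<0$ for small $t>0$, which is impossible. Thus $\nu$ is defined and locally Lipschitz off $0$, and $\varphi>0$ there.

Suppose that $\varphi(x)<R/(4K)$, where $R=\|x\|$. For $t\in[0,\frac12]$ put

$$w=\frac{R}{4K}\nu(x),\qquad z_t=(1-t)x-tw\ne0,$$

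$$\alpha(t)=\langle\nu(z_t),x\rangle,\qquad\beta(t)=\langle\nu(z_t),w\rangle.$$

Then $0<\alpha(0)<\beta(0)$. Since $\varphi(z_t)>0$,

$$(1-t)\alpha(t)>t\beta(t).\tag{3.8}$$

Consider a time $t$ at which $\beta>0$ and $u:=\alpha/\beta<1$. By (3.8), $u>0$. The vector $V=x-uw$ is orthogonal to $Fz_t$ and satisfies $\|V\|\ge3R/4$. Also

$$z_{t+h}=z_t-hV-h(1+u)w.$$

For small $h>0$, the two local conditions with constant $\delta$ give

$$\langle Fz_{t+h},V\rangle\le\langle F(z_t-hV),V\rangle+2K\delta h\|w\|\|V\|\le-\delta h\|V\|\bigl(\|V\|-R/2\bigr)<0.$$

This says that $u(t+h)<u(t)$.

Hence $u$ decreases for as long as $\beta>0$ and $u<1$. On that interval $0<\alpha\le u(0)\beta$. By (3.8), $\alpha$ and $\beta$ cannot vanish together, so the interval is all of $[0,\frac12]$. But (3.8) gives $u(\frac12)>1$, a contradiction. ∎

**Lemma 3.4.** *There is an absolute constant $M\ge1$ such that, under (P), all $x,y\ne p$ satisfy*

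$$\sin\angle(Fx,Fy)\le M\sqrt K\,\frac{\varphi(x)+\varphi(y)+\|x-y\|}{\min\{\|x-p\|,\|y-p\|\}}.$$

*Proof.* Let $p=0$. Denote the sine by $\sigma$, the numerator by $\Phi$ and the denominator by $R$. We may assume $\sigma>0$. With $r=\Phi/\sigma$, we must show that $r\ge R/(M\sqrt K)$. We may therefore also assume $r\le R/2000$.

We bound the variation of the direction of $F$ from below and from above, in a region between the two points and the solution.

*Step 1: coordinates and signs.* Choose $w_1,w_2\in\operatorname{span}\{\nu(x),\nu(y)\}$ with

$$\langle\nu(x),w_1\rangle=\langle\nu(y),w_2\rangle=\Phi,\qquad\langle\nu(x),w_2\rangle=\langle\nu(y),w_1\rangle=0.$$

Both vectors have norm $r$. Let $w_3$ be the component of $y-x$ orthogonal to this span, and define $T:\mathbb R^3\to H$ by $T\zeta=\sum_i\zeta_iw_i$. Then $\|T\|\le2r$, and $y-x=T\eta$ for some $\eta\in[-1,1]^3$.

For $a\in[\frac14,\frac34]$ and $\zeta\in\mathbb R^3$, put

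$$\zeta'=\zeta-a\eta,\qquad z=ax+T\zeta=ay+T\zeta',\qquad G(a,\zeta)=T^*Fz.$$

If $\zeta_1\ge1$, then $\langle\nu(x),z-x\rangle=\Phi\zeta_1-(1-a)\varphi(x)>0$. Pseudo-monotonicity gives $\langle Fz,z-x\rangle>0$ and $\langle Fz,z\rangle\ge0$, that is,

$$\langle G,\zeta\rangle>(1-a)\langle Fz,x\rangle,\qquad\langle G,\zeta\rangle\ge-a\langle Fz,x\rangle.$$

The same reasoning applies to $y$. Consequently,

$$\begin{aligned}\zeta_1\ge1&\ \Longrightarrow\ \langle G,\zeta\rangle>0\ \text{ and }\ |\langle Fz,x\rangle|\le4\langle G,\zeta\rangle,\\ \zeta_2'\ge1&\ \Longrightarrow\ \langle G,\zeta'\rangle>0\ \text{ and }\ |\langle Fz,y\rangle|\le4\langle G,\zeta'\rangle.\end{aligned}\tag{3.9}$$

In these regions the unit field $N=G/|G|$ is defined and locally Lipschitz, and it is unchanged by rescaling $F$. Let

$$U_i=\{\zeta:\zeta_i>2,\ |\zeta|<100\}\quad(i=1,2),\qquad U=U_1\cup U_2.$$

The first line of (3.9) applies on $U_1$, and the second on $U_2$.

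*Step 2: $N$ must vary.* Fix $a$, and let $\bar N$ be the mean of $N$ over $U$. Every unit vector makes an angle of at most $135^\circ$ with one of the first two positive coordinate axes. Hence there are a unit vector $d$ and an index $i\in\{1,2\}$ such that

$$d_i\ge\cos75^\circ>\tfrac14,\qquad\langle\bar N,d\rangle\le-\tfrac12|\bar N|.$$

The unit ball centered at $50d$ lies in $U_i$. On this ball both $\zeta$ and $\zeta'$ are within distance $3$ of $50d$, so (3.9) gives $\langle N,d\rangle>-3/50$. Thus, on this ball,

$$|N-\bar N|\ge\max\left\{1-|\bar N|,\ \tfrac12|\bar N|-\tfrac3{50}\right\}\ge\tfrac14.$$

The fixed domain $U$ is a union of two overlapping bounded convex open sets, so it supports the $L^1$ Poincaré inequality. Applying that inequality and integrating over $a$, we obtain an absolute $c_1>0$ such that

$$\int_{1/4}^{3/4}\!\int_U\|\nabla_\zeta N\|\,d\zeta\,da\ge c_1.\tag{3.10}$$

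*Step 3: $N$ cannot vary much.* Work in the region $\{\zeta_1>1,\ |\zeta|<102\}$, which contains $U_1$. Use polar coordinates $\zeta=b\omega$ with $|\omega|=1$, and put

$$u=\frac{\langle Fz,x\rangle}{\langle G,\omega\rangle},\qquad V=x-uT\omega.$$

The function $u$ is locally Lipschitz and unchanged by rescaling $F$. By (3.9), $|u|\le408$. Hence $\|V\|\ge R-816r\ge R/2$. Also $\langle Fz,V\rangle=0$.

Fix a point at which $u$ and $N$ are differentiable. Rescale $F$ near $z$ as in (P), with constant $\delta$. The Lipschitz condition gives

$$\|\nabla_\zeta N\|\le\frac{4r^2K\delta}{|G|}.$$

The point $z+hV$ has coordinates $(a+h,b-hu,\omega)$. For small $h>0$, strong pseudo-monotonicity gives

$$\delta h\|V\|^2\le\langle F(z+hV),V\rangle=\langle F(z+hV),T\omega\rangle\bigl(u(a+h,b-hu,\omega)-u(a,b,\omega)\bigr).$$

Dividing by $h$ and letting $h\downarrow0$ yields

$$\delta\|V\|^2\le\langle G,\omega\rangle(\partial_au-u\,\partial_bu).$$

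Since $0<\langle G,\omega\rangle\le|G|$, the unknown constant $\delta$ can be eliminated:

$$\|\nabla_\zeta N\|\le\frac{16Kr^2}{R^2}\left(\partial_au-\partial_b\frac{u^2}{2}\right)\quad\text{almost everywhere}.\tag{3.11}$$

For fixed $\omega$, the pair $(a,b)$ ranges over a rectangle of bounded size. The expression in parentheses is a nonnegative divergence. As $|u|\le408$, its integral over the rectangle is bounded by an absolute constant. The polar Jacobian is at most $102^2$. Integrating over $\omega$, we find that the contribution of $U_1$ to (3.10) is at most $c_2Kr^2/R^2$, with $c_2$ absolute.

The shear $(a,\zeta)\mapsto(a,\zeta')$ preserves volume and sends $U_2$ into $\{\zeta_2'>1,\ |\zeta'|<102\}$. The same argument with $y$ in place of $x$ therefore bounds the contribution of $U_2$. Thus $c_1\le2c_2Kr^2/R^2$, as required. ∎

**Lemma 3.5.** *Algorithm 2 satisfies (2.2) in each of the following cases:*

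*(i) (P) holds, $\theta\le1/(32M\sqrt K)$ and $2^m\ge\sqrt K$;*

*(ii) (M) holds with $C=H$, $\theta\le1/(2000\sqrt K)$ and $m=0$.*

*Proof.* Write $x=x_k$, $s=s_k$ and $R=\|x-p\|$, and suppose that $s\le\theta R$. By expanding $\|x_{k+1}-p\|^2$, it suffices to prove

$$g\ne0,\qquad\langle g,x-p\rangle\ge\tfrac s4\|g\|.\tag{3.12}$$

Put $y_j=y(t_j)$, $S=\varphi(y_1)+\varphi(y_2)$ and $d=t_2-t_1\le s$. Then $\|g\|\le2$ and

$$\langle g,x-p\rangle=S+t_1\psi(t_1)+t_2\psi(t_2).\tag{3.13}$$

(i) Since $\|y_j-p\|\ge R/2$, Lemma 3.4 gives

$$S+d\ge16s\sin\angle(Fy_1,Fy_2).\tag{3.14}$$

Step 1 of the algorithm can end in three ways.

If $(t_1,t_2)=(0,s)$ and $\psi(s)>\frac12$, then (3.13) exceeds $s/2$, and (3.12) holds.

If $t_1=0$ and $|\psi(t_2)|\le\frac12$, the sine in (3.14) exceeds $\frac12$. Hence $S\ge7s$, so (3.13) exceeds $6s$, and (3.12) holds again.

In the remaining case, $\psi(t_1)>\frac12$, $\psi(t_2)<-\frac12$ and $d=2^{-m}s\le R/(32K)$. Lemma 3.3 gives $S\ge R/(4K)$, so $d\le S/8$. Since $\|\nu(y_1)-\nu(y_2)\|>1$,

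$$\sin\angle(Fy_1,Fy_2)=\tfrac12\|g\|\,\|\nu(y_1)-\nu(y_2)\|\ge\tfrac12\|g\|.$$

By (3.14), $S\ge7s\|g\|$. Therefore

$$\langle g,x-p\rangle=S+t_1\langle g,\nu(x)\rangle+d\,\psi(t_2)\ge S-s\|g\|-d\ge S/2.$$

As $S>0$, this proves (3.12).

(ii) Here $y_1=x$ and $y_2=y(s)$. Inequality (3.5) holds for any two points of $\mathbb B(x,s)$, so $s\|\nu(y_1)-\nu(y_2)\|\le S/8$. By (3.13), $\langle g,x-p\rangle\ge S+s-S/8\ge s$. ∎

**Theorem 3.2.** *Let $R_0\ge\|x_0-p\|$. In either case of Lemma 3.5, Algorithm 2 satisfies*

$$\|x_k-p\|\le R_0\,(1-\theta^2/64)^{k/2}\qquad\forall k\ge0.$$

*With the largest admissible $\theta$ and the smallest admissible $m$, the error is at most $\varepsilon R_0$, for $0<\varepsilon\le\frac12$, after*

*(i) $O(K\log(2K)\log(1/\varepsilon))$ evaluations of $\nu$ under (P);*

*(ii) $O(K\log(1/\varepsilon))$ evaluations of $\nu$ under (M) with $C=H$.*

*The implied constants are absolute.*

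*Proof.* Combine Lemmas 2.1 and 3.5. Each iteration uses at most $m+2$ evaluations. ∎

### 3.3 Optimality and unknown constants

The following lower bound is of a classical kind [13, 14]. We include its short proof.

**Proposition 3.1.** *Let $\dim H=\infty$ and $K>1$. Suppose that a deterministic method chooses each point $u_k$ from the values $Fu_1,\dots,Fu_{k-1}$. Then there is an affine, $1$-strongly monotone, $K$-Lipschitz $F$ whose zero $p$ satisfies $\|p\|=1$ and*

$$\|u_k-p\|\ge\left(\frac{K-1}{K+1}\right)^{k/2}\qquad\forall k\ge1.$$

*Proof.* For an orthonormal sequence $(e_j)_{j\ge0}$, let $Wx=\sum_j\langle x,e_j\rangle e_{j+1}$. Put

$$\lambda=\sqrt{\frac{K-1}{K+1}},\qquad p=\sqrt{1-\lambda^2}\sum_{j\ge0}\lambda^je_j,\qquad A=I+\frac{\sqrt{K^2-1}}{2}(W^*-W),$$

and $Fx=A(x-p)$. Then $\langle Ax,x\rangle=\|x\|^2$ and $\|A\|\le K$. Since $\lambda^{-1}-\lambda=2/\sqrt{K^2-1}$, the vector $Ap$ is a fixed multiple of $e_0$.

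Fix $e_0$. When the method produces $u_k$, choose $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to $u_1,\dots,u_k$. Then $u_k\perp e_j$ for all $j\ge k$. Hence $Fu_k$ is determined by the vectors already chosen, and $\|u_k-p\|\ge\lambda^k$. ∎

These operators satisfy both (M) and (P) with $C=H$. Thus, for $K\ge2$, Theorem 3.2(ii) is optimal up to a constant, and the other two bounds are optimal up to $\log(2K)$.

**Remark 3.2.** Repeat the proof with $\lambda=\sqrt{1-K^{-2}}$ and $A=I-\lambda W$. Since $\|Ax-x\|\le\lambda\|x\|$, this operator satisfies (1.1). It requires $\Omega(K^2\log(1/\varepsilon))$ evaluations. The improvement from $K^2$ to $K$ therefore uses more than the angle condition.

When the global hypotheses of [3] also hold, no constant has to be known in advance.

**Corollary 3.1.** *Assume (M), or assume (P) with $C=H$. Suppose also that $F$ is $L$-Lipschitz and $\delta$-strongly pseudo-monotone on $C$. There is a method that uses none of $K,L,\delta,\|x_0-p\|$ and, given a budget of $n$ evaluations of $F$, returns a point $\bar x_n$ with*

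$$\limsup_{n\to\infty}\|\bar x_n-p\|^{1/n}\le1-\frac{c}{K\log^3(2K)},$$

*where $c>0$ is absolute.*

*Proof.* For $x\in C$, let $y=P_C(x-Fx)$ and $e(x)=\|x-y\|$. Nonexpansiveness of $P_C$ gives $e(x)\le(2+L)\|x-p\|$. Adding $\langle x-Fx-y,y-p\rangle\ge0$ and $\langle Fy,y-p\rangle\ge\delta\|y-p\|^2$ gives

$$\|x-p\|\le\bigl(1+(1+L)/\delta\bigr)e(x).$$

For each $j\ge1$ with $2j^2\le n$, run the relevant algorithm with $\theta=2^{-j}$, $m=j$ and $R_0=n$. Allow this run $\lfloor n/(2j^2)\rfloor$ evaluations, one of which is used to compute $e$ at its last iterate. The total is below $n$. Return the last iterate with the smallest $e$.

The smallest $j$ admissible in Theorem 3.1 or 3.2(i) satisfies $4^j=O(K)$. For large $n$ we have $R_0\ge\|x_0-p\|$, and this run completes $n/(2j^2(j+2))-O(1)$ iterations or more. The final selection loses only a factor depending on $L$ and $\delta$. Taking $n$-th roots proves the claim. ∎

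**Remark 3.3.** Our assumptions concern the whole space, whereas [3] needs pseudo-monotonicity only on $C$. We have not extended Theorem 3.2(i) to constrained problems with $Fp\ne0$. Nor do we know whether the factor $\log(2K)$ is ever necessary.

## 4 Examples

The first two examples are the test problems of [3]. The third shows that local conditioning is more general than rescaling a globally well-conditioned operator.

**Example 4.1.** Let $C=\mathbb B(0,a)$ and $Fx=(b-\|x\|)x$, where $b>a>0$. Testing the definitions at the origin gives $L\ge b$ and $\delta\le b-a$. Hence $L/\delta\to\infty$ as $a\uparrow b$. Assumption (M) holds with $A=I$ and $K=1$ for all $a$ and $b$.

**Example 4.2.** Let $C\subset\mathbb R^3$ be compact and convex, and let $Fx=(e^{-\|x\|^2}+q)Ax$, where $q>0$ and

$$A=\begin{pmatrix}1&0&-1\\0&1.5&0\\-1&0&2\end{pmatrix}.$$

For $q=0.2$, the constants quoted in [3] give $L/\delta\approx66$, and the modulus used there is proportional to $q$. Assumption (M) holds with $K=(3+\sqrt5)/(3-\sqrt5)<7$ for every $q$.

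**Example 4.3.** Let $\dim H\ge2$, $C=H$, $\|c\|=2$, $\mu>0$, and

$$Ax=x-c+(\mu+\|x\|^2)^{-1/4}x.$$

At every point $A'$ is positive definite, and the ratio of its extreme eigenvalues is less than $2$. Thus $A$ is locally $2$-conditioned for every $\mu$. Its zero $p$ satisfies $2\le\|p\|+\|p\|^{1/2}$, so $\|p\|\ge1$.

Suppose that some positive multiple $F=\gamma A$ is $L$-Lipschitz and $\delta$-strongly pseudo-monotone on $H$. Then $\|F0\|\ge\delta\|p\|\ge\delta$. Considering the component of $F$ orthogonal to $c$ near the origin, we obtain

$$L\ge\|F0\|\,\|\nu'(0)\|\ge\delta\,\frac{1+\mu^{-1/4}}{2}.$$

So the global condition number tends to infinity as $\mu\downarrow0$, even after the best rescaling. The rate in Theorem 3.2 does not depend on $\mu$.
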